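# Depth-Independent Convergence of UCT in Wide Games Below Critical Rate One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard analyses of UCT in games rely on the search reaching terminal states. Nguyen and Ramanujan found that when the end of the game is out of reach, more search can produce worse moves. In their experiments the deciding factor was the *critical rate* $\gamma$, the share of moves that throw away a win. We prove that unmodified UCT converges almost surely to a winning move, without seeing a terminal state, whenever $\gamma<1/2$ and the game is sufficiently wide. The result holds for every fixed exploration constant $c>0$ and every fixed heuristic with independent bounded errors that scores wins stochastically higher than losses. Branching factors may vary between $b$ and a fixed power of $b$, with $b$ large. With high probability, regret is logarithmic and a budget polynomial in $b$ suffices, regardless of depth. The threshold $1/2$ is sharp in the worst case. Above it, we construct games with a prescribed move order in which UCT, given exact evaluations, converges to a losing move. We also prove convergence in critical win-loss games of every branching factor $b\ge2$ when $\gamma$ is small enough.

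## 1 Introduction

UCT (Kocsis and Szepesvári 2006) is usually justified by backward induction: estimates become correct near the terminal states, and correctness then climbs to the root. This can take a very long time. Coquelin and Munos (2007), with a correction by Orseau and Munos (2024), gave trees on which the delay is a tower of exponentials whose height grows linearly with the depth. Shah, Xie, and Xu (2020) identified a gap in the original analysis and proved guarantees for a variant with a polynomial bonus, a fixed search depth and discounting.

None of these results explains the usual situation in game playing, where the search tree keeps growing and all of its rewards come from a fallible heuristic. Nguyen and Ramanujan (2024) studied this situation in *critical win-loss games*. They observed lookahead pathology at critical rates $0.9$ and $1$, and almost none at $0.5$. Their theorem concerns failure at $\gamma=1$, with an exploration constant that grows with the budget. It leaves a basic question open: *when does UCT, with a fixed exploration constant, converge to the right move in a game whose end it never sees?*

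We show that for wide games the worst-case boundary is $\gamma=1/2$. Below it, UCT converges, with bounds that do not involve the depth. The game may be random or chosen by an adversary. Above it, there are games in which UCT favors a winning move for exponentially many iterations and then abandons it permanently. To our knowledge, these are the first depth-independent convergence guarantees for unmodified UCT in undiscounted games where the heuristic stays equally noisy at every depth.

## 2 Background

### 2.1 Monte-Carlo Tree Search

Rewards lie in $[0,1]$ and are measured for the player Max. The moves at each node are listed in some order. An iteration of UCT walks down from the root to an unvisited node, evaluates it, and credits that reward to every node on the path.

At a visited node, the walk takes the first unvisited child if there is one. Otherwise, a Max node with visit count $t$ selects a child maximizing the *index*
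$$Q_i+c\sqrt{\frac{\log t}{n_i}},$$
where $Q_i$ and $n_i$ are the child's average reward and visit count. A Min node subtracts the bonus and minimizes. Ties are broken uniformly at random. After $N$ iterations, UCT *recommends* a child of the root with the largest average.

We write $S_v(n)$ for the sum of the first $n$ rewards credited to $v$, and put $Q_v(n)=S_v(n)/n$. These sequences depend only on the subtree of $v$ and the randomness within it.

### 2.2 Lookahead Pathology

Beal (1980) and Nau (1983) showed that deeper Minimax search can amplify evaluation errors. Schrüfer (1986) showed, in a random model, that small errors are suppressed when won positions rarely have only one winning move. Conspiracy numbers (McAllester 1988) express a related idea: a value is stable if many evaluations must change before it does.

Our proofs use this idea of redundancy. Averaging creates a further difficulty, because exploratory visits to bad moves bias the estimate at every level. Ramanujan, Sabharwal, and Selman (2010) discuss how slowly UCT recovers from such visits. Our main task is to bound the total bias over infinitely many levels.

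### 2.3 Synthetic Game Tree Models

Critical win-loss games assign true values from the root downward, as do the prefix value trees of Furtak and Buro (2009). Boige, Boumaza, and Scherrer (2025) analyze exact solvers in a related model. A top-down construction makes sense at infinite depth, so it lets us study what UCT achieves using its heuristic alone.

## 3 Games of Bounded Critical Rate

### 3.1 Game Tree Model

Fix an infinite rooted tree in which every node has between $b$ and $b^r$ children. Max and Min alternate, and nodes carry values $\pm1$ that satisfy the minimax equations. We call them $+$ and $-$ nodes. The root is a Max $+$ node.

Following Nguyen and Ramanujan, a node is a *choice node* if the player on move is winning, and a *forced node* otherwise. All children of a forced node share its value. A *blunder* is a move from a choice node to a node of the opposite value.

A game has *critical rate at most $\gamma$* if it is of one of the following kinds.

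- **Random.** At each choice node, one uniformly chosen move preserves the value. Every other move is independently a blunder, with a prescribed probability of at most $\gamma$. Uniform branching and probability exactly $\gamma$ give the critical win-loss games.
- **Shuffled.** The values are arbitrary, except that at most a fraction $\gamma$ of the moves at each choice node are blunders. Moves are listed in independent, uniformly random orders.
- **Ordered.** The values and orders are arbitrary, except that at each choice node, for every $i$, at most $\gamma i$ of the first $i$ moves are blunders.

In a random game, a statement about a $+$ node refers to the subtree generated from that value.

### 3.2 Heuristic Design

Given the game, evaluations are independent. A $\pm$ node at depth $\ell$ is evaluated by one draw from a law $P_\ell^\pm$ on $[0,1]$ with mean $\mu_\ell^\pm$. We assume that $P_\ell^+$ stochastically dominates $P_\ell^-$. Define
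$$x_+=\inf_\ell\,[(1-\gamma)\mu_\ell^++\gamma\mu_\ell^-],\qquad x_-=\sup_\ell\,[(1-\gamma)\mu_\ell^-+\gamma\mu_\ell^+].$$
The main case is a *fixed* heuristic, whose laws do not depend on $\ell$. Then
$$x_+-x_-=(1-2\gamma)(\mu^+-\mu^-).$$
For $\gamma<1/2$, this is positive as soon as $P^+\ne P^-$.

Dependence on $\ell$ lets us include finite games. A terminal node behaves exactly like a blunder-free subtree whose evaluations all equal its payoff. For example, suppose that $\gamma<1/2$ and that a fixed heuristic has $\mu^++\mu^-=1$. Ending the game at any depth, with payoffs $1$ and $0$, leaves $x_\pm$ unchanged.

## 4 Results

### 4.1 Theoretical Analysis

We state the results here and outline the main argument. Complete proofs are in the appendices.

**Theorem 1.** *Fix $\gamma<1/2$, $r\ge1$ and $\Delta>0$. There are constants $K,C,\kappa>0$, depending only on these parameters, with the following property. Consider a game of critical rate at most $\gamma$ with branching factors in $[b,b^r]$, and a heuristic as in Section 3.2 with $x_+-x_-\ge\Delta$. Suppose that*
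$$K\le c^2\log b\le b/K. \tag{1}$$

*(a) Almost surely, UCT recommends a winning move at all sufficiently large budgets.*

*(b) With probability at least $1-e^{-\kappa b}$, simultaneously for all $N$, each losing move at the root receives at most*
$$\max\{b,\ 1+4c^2\Delta^{-2}\log N\}$$
*of the first $N$ iterations.*

*(c) If the root has $d$ children and $N\ge4d^2$, then*
$$\Pr[\text{a losing move is recommended at some budget}\ge N]\le Cd\,N^{-\kappa c^2}+e^{-\kappa b}.$$

For every fixed $c>0$, condition (1) holds once $b$ is large.

The proof rests on one observation. Suppose that a Max node has $g$ children whose averages stay above a decreasing curve $f$. During the node's first $n$ visits, one of these children always has fewer than $n/g$ visits, and hence an index of at least $f(n/g)$. Whichever child is selected must match that index. The parent's average is therefore at least $f(n/g)$ minus the cost of exploration.

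We choose $f$ so that the gain $f(n/g)-f(n)$ pays this cost. The same curve then holds one level up, and no loss accumulates with depth. A separate analysis of small visit counts starts the curve just below $x_+$. Symmetrically, lost positions stay below a level just above $x_-$.

The next result shows that the threshold cannot be raised.

**Theorem 2.** *Fix $\gamma\in(1/2,1)$ and $c>0$. For every sufficiently large $b$, there is an ordered game of critical rate at most $\gamma$, with branching factors $b$ and $b^5$, on which UCT with exact evaluations fails permanently. At every budget $N\ge\exp(b^9)$, the recommended move and the most visited move are both losing, however ties are broken.*

Such a failure is preceded by a long period of apparent success.

**Theorem 3.** *Fix $\gamma<1$, $r\ge1$ and a fixed heuristic as in Section 3.2 with $\mu^+>\mu^-$. There are $K,\kappa>0$ such that the following holds under (1), in every game of critical rate at most $\gamma$ with branching factors in $[b,b^r]$. With probability at least $1-e^{-\kappa b}$, the most visited move is winning at every budget*
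$$b^{2r+1}+1<N\le\exp(\kappa b^2/c^2).$$

Finally, convergence does not require a wide game if blunders are rare enough.

**Theorem 4.** *For every $b\ge2$, every $c>0$ and every fixed heuristic with $\mu^+>\mu^-$, there is $\gamma_0>0$ with the following property. In the infinite critical win-loss game with branching factor $b$ and $\gamma\le\gamma_0$, UCT almost surely recommends a winning move at all sufficiently large budgets.*

### 4.2 Discussion

The threshold has a simple interpretation. Whenever UCT expands a choice node, the blunders enter its averages along with the good moves. New nodes are always being expanded, so this contribution never fades. With exact evaluations, our proofs show that a won position in a wide game keeps a long-run average of at least about $1-\gamma$, and that this level can be attained. Lost positions can likewise reach $\gamma$. The two levels cross at $1/2$.

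The results have several limits.

- The constants are large and have not been optimized. We do not claim to cover the particular settings in the experiments of Nguyen and Ramanujan.
- Theorem 1 excludes lasting pathology. It does not say that accuracy increases monotonically with the budget.
- Sharpness is a worst-case statement, and permanent failure is proved for ordered games. For shuffled games above $1/2$, we prove only that the logarithmic visit bound fails (Appendix D). Critical win-loss games with uniform branching may converge beyond $1/2$.

### 4.3 Broader Impacts

Nguyen and Ramanujan advise practitioners to plot performance against budget. Such plots can reveal pathology, but Theorems 2 and 3 show that they can also miss it. In the game of Theorem 2, the most visited move is, with high probability, correct over an exponentially long range of budgets before it becomes wrong forever. A bound on the critical rate gives a guarantee for all larger budgets, provided that our assumptions on width and evaluation errors hold.

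## 5 Conclusions

In wide games, UCT can turn a weak heuristic with independent errors into a correct decision without reaching the end of the game. A critical rate below $1/2$ suffices, and no larger threshold works for all the games we consider. It remains to locate the threshold for critical win-loss games at each fixed branching factor, and to treat correlated evaluation errors.

# Supplementary Material

Throughout, $\lambda_t=c^2\log t$, $\lambda=\lambda_b$ and $x=x_+$. At a given node, *time $t$* is the moment when its count equals $t$. Indices are used only at times $t>b$, so $\lambda_t\ge\lambda$ whenever they are used. Replacing each reward $h$ by $1-h$ and exchanging the players gives a *mirror* of every statement. The constants $C$ and $\kappa$ may change from line to line.

We use Hoeffding's inequality in the following form. A sum of $i$ independent $[0,1]$-valued variables exceeds its mean by $a$ with probability at most $e^{-2a^2/i}$, and likewise for falling short. The same bound holds for sampling without replacement. It also holds for adapted variables when the mean is replaced by the sum of conditional means.

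In particular, let $Z$ count the blunders at a choice node among the first $i$ moves, or among $i$ distinct moves picked uniformly at random. In all three kinds of game,
$$\Pr[Z>\gamma i+a]\le e^{-2a^2/i}. \tag{2}$$
Given the values of a node's children, their reward sequences are independent.

## A On the Allocation of Visits at a Single Node

The following facts are deterministic. Part (c) uses the standard optimism argument for UCB1 (Auer, Cesa-Bianchi, and Fischer 2002).

**Lemma 1.** *Let $v$ have $d$ children.*

*(a) If a child with count $n_i$ is selected at time $t\ge d+1$, then every child has count at least $\min(n_i,\lambda_t)/4$.*

*(b) If $\lambda>4T^3$, the first $Td$ selections form $T$ rounds, each of which visits every child once.*

*(c) Let $v$ be a Max node, let $t_0\ge d+1$ and $n\ge g\ge1$, and let $f\le1$ be nonincreasing on $[1,\infty)$. Suppose that $g$ children satisfy $Q_i(m)\ge f(m)$ whenever $\lambda_{t_0}\le m<n/g$. Then*
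$$Q_v(n)\ge f(n/g)-\frac{t_0+d}{n}-\sqrt{\frac{d\lambda_n}{n}}.$$

*(d) Put $L_v=\liminf_nQ_v(n)$. Then $L_v\ge\max_iL_i$ at a Max node, and $L_v\ge\min_iL_i$ at a Min node.*

*(e) If $b\ge3$ and $\lambda\le b$, then at any time $N\ge4d^2$ every child has count at least $\lambda_N/8$.*

*Proof.* (a) Averages differ by at most $1$, so every child $j$ satisfies
$$\sqrt{\lambda_t/n_j}\le1+\sqrt{\lambda_t/n_i}\le2\sqrt{\lambda_t/\min(n_i,\lambda_t)}.$$

(b) If $1\le n_j<n_i$ and $n_j<T$, the bonus of $j$ exceeds that of $i$ by at least $\sqrt\lambda/(2T^{3/2})>1$. So $i$ is not selected.

(c) Put $z=f(n/g)$. We may assume $z\ge0$ and $n>t_0$. At each time $t\in[t_0,n)$, one of the $g$ children has count below $n/g$. Either its bonus exceeds $1$ or its average is at least $z$. Hence the selected child has index at least $z$.

If child $i$ is selected during $[t_0,n)$ and has count $n_i$ at time $n$, its last selection gives
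$$S_i(n_i)\ge S_i(n_i-1)\ge z(n_i-1)-\sqrt{\lambda_nn_i}.$$
The counts of these children sum to at least $n-t_0$. Sum over them and apply Cauchy–Schwarz.

(d) At a Max node, apply (c) with $g=1$, a constant $f<\max_iL_i$, and $t_0$ large. At a Min node, for any $z<\min_iL_i$, every child has $S_i(m)\ge zm-O(1)$. Sum over the children.

(e) The most visited child has count at least $(N-1)/d\ge\sqrt N+1$. Applying (a) at its last selection bounds all counts below by $\min(\sqrt N,\lambda_N/2)/4$. Since $c^2\log b\le b$ and $\sqrt N\ge b\ge3$, we have $\lambda_N/2=c^2\log\sqrt N\le\sqrt N$. ∎

By (a), every node is visited infinitely often.

## B On the Opening Phase of the Search

**Lemma 2.** *For each $\varepsilon\in(0,1)$ there are $\eta\in(0,1)$ and $C,\kappa,K>0$, depending only on $\varepsilon$, such that the following holds when $\lambda,b\ge K$. For every Max $+$ node $v$ with $d$ children and every $m\ge1$,*
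$$\Pr[Q_v(n)<x-\varepsilon\text{ for some }n\in[m,\eta db]]\le Ce^{-\kappa\min(m,d)}.$$

*Proof.* Put $\eta=\varepsilon/5$, and let $\ell$ be the depth of $v$. For a child $i$, define
$$q_i=\min_{R\le s\le b}Q_i(s).$$
The first $b$ rewards of $i$ are its own evaluation and evaluations of its children. If $i$ is a $+$ node, it is forced, so all of those children are $+$ nodes. By Hoeffding's inequality and a union bound over $s$, we can fix an integer $R=R(\eta)$ such that $\mathbb E q_i\ge\mu_{\ell+2}^\pm-\eta$ when $i$ has value $\pm1$.

Put $T=\lceil5R/\eta\rceil$ and take $K>\max(4T^3,4R)$.

*Counts $n\le Td+1$.* By Lemma 1(b), selection proceeds in rounds. Let $Y_{j,s}$ be the sum of the first $s$ rewards of round $j\le T$. We claim that for $a\ge0$,
$$\Pr[Y_{j,s}<xs-a]\le2e^{-a^2/(2s)}. \tag{3}$$

Let $Z$ count the $-$ children among these $s$ selections. For $j=1$, it obeys (2).

For $j\ge2$, children are selected in decreasing order of $S_i(j-1)$, with random ties. Condition on the children's values. The sums $S_i(j-1)$ are independent. They have a common law for $+$ children, and that law dominates the law for each $-$ child. By a coupling, raise the sums of the $-$ children to this common law, keeping the tie-breaking priorities. This cannot decrease the number of $-$ children in any prefix, and it makes the order uniformly random. So $Z$ again obeys (2).

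Now condition on the game, the earlier rounds and the tie-breaking. The nodes evaluated in round $j$, and their order, are then determined, and they all lie at one depth. The first $s$ rewards are independent, with total mean at least $xs-(Z-\gamma s)_+$. Allowing a deviation of $a/2$ for each of $Z$ and the rewards proves (3).

For $n\le d+1$, we have $S_v(n)\ge Y_{1,n-1}$. Thus (3) gives $\Pr[Q_v(n)<x-\varepsilon]\le Ce^{-\kappa n}$, which we sum over $n\ge m$.

Also, outside an event of probability $Ce^{-\kappa d}$, every $Y_{j,s}$ is at least $xs-\eta d/T$. Then $S_v(n)\ge x(n-1)-\eta d$, which gives $Q_v(n)\ge x-\varepsilon$ for $d+1<n\le Td+1$.

*Counts $Td+1<n\le\eta db$.* By (2) and Hoeffding's inequality, outside an event of probability $2e^{-2\eta^2d}$, the average of the $q_i$ is at least $x-3\eta$. The rest of the argument is deterministic.

Fix $n$, and let $n_i$ be the children's counts at that time. Put $\tilde q_i=q_i$ if $n_i\le b$, and $\tilde q_i=0$ otherwise. At most $\eta d$ counts exceed $b$, so the $\tilde q_i$ average at least $x-4\eta$.

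Number the children so that $n_1\le\dots\le n_d$. Among equal counts, list the more recently selected child first. Put $p_i=\max_{j\le i}\tilde q_j$. We claim that
$$S_i(n_i)\ge n_ip_i-4R.$$

This is clear if $n_i\le4R$. Otherwise, consider the last selection of $i$. Each $j\le i$ then had a count $n_j'\le\min(n_j,n_i-1)$, and $n_j'\ge R$ by Lemma 1(a). Its bonus was at least that of $i$, so
$$Q_i(n_i-1)\ge Q_j(n_j')\ge\tilde q_j.$$
This proves the claim.

Both $(n_i)$ and $(p_i)$ are nondecreasing. Chebyshev's sum inequality gives
$$S_v(n)\ge\sum_in_ip_i-4Rd\ge(n-1)(x-4\eta)-4Rd.$$
Hence $Q_v(n)\ge x-4\eta-5R/T\ge x-\varepsilon$. ∎

**Lemma 3.** *Fix $\varepsilon>0$ and an integer $T\ge1$. If $\lambda$ and $b$ are large enough in terms of these, every Min $+$ node $u$ with $d$ children satisfies*
$$\Pr[Q_u(m)<x-\varepsilon\text{ for some }m\in[\lambda/4,Td]]\le1/8.$$

*Proof.* By Lemma 1(b), no child has more than $T\le b$ visits in this range. So only $u$, its children and its grandchildren are evaluated, and only grandchildren can be $-$ nodes.

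Among the first $m$ evaluated nodes, let $V_m$ be the number of grandchildren and $Z_m$ the number of $-$ nodes. The heuristic means of these $m$ nodes sum to at least $xm-(Z_m-\gamma V_m)_+$.

In an ordered game, $Z_m\le\gamma V_m$. In the other two kinds, given the values and rewards revealed so far, each new grandchild is a $-$ node with probability at most $\gamma+2T/b$, provided that $b\ge2T$.

Take $b$ so large that $2T/b\le\varepsilon/3$. Apply the adapted form of Hoeffding's inequality to $Z_m$ and to the rewards. This gives $\Pr[Q_u(m)<x-\varepsilon]\le2e^{-2\varepsilon^2m/9}$. Sum over $m\ge\lambda/4$. ∎

## C Deriving Depth-Independent Bounds

**Proposition 1.** *Fix $\gamma<1$, $r\ge1$ and $\varepsilon\in(0,1)$. There are $K,C,\kappa>0$, depending only on these, such that under (1) every Max $+$ node $v$ has the following properties.*

*(i) With probability at least $1-Ce^{-\kappa b}$, some $+$ child $u$ has $Q_u(m)\ge x-2\varepsilon$ for all $m\ge\lambda/4$.*

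*(ii) For each $m\ge1$, with probability at least $1-Ce^{-\kappa\min(m,b)}$, we have $Q_v(n)\ge x-2\varepsilon$ for all $n\ge m$.*

*(iii) Almost surely $L_v\ge x-2\varepsilon$. The same holds at Min $+$ nodes.*

*Proof.* Condition (1) implies $b\ge K^2$, so both $b$ and $\lambda$ can be taken large. Define
$$f(m)=x-2\varepsilon+\varepsilon m^{-1/\log b},\qquad f^*(m)=f(m)+\tfrac\varepsilon4m^{-1/\log b}.$$
Both are decreasing on $[1,\infty)$, where $f\le x-\varepsilon$ and $f^*\le x-\varepsilon/2$.

Call a Min $+$ node $u$ *$H$-reliable* if $Q_u(m)\ge f(m)$ for $\lambda/4\le m\le H$. We show by induction on $H$ that every Min $+$ node is $H$-reliable with probability at least $1/2$. The case $H=0$ is vacuous. Assume the statement for $H$.

*Step 1: Max nodes.* Let $v$ be a Max $+$ node with $d$ children. Take $\eta$ from Lemma 2, applied with $\varepsilon/2$. Let $W_v$ be the last $n\le\eta db$ with $Q_v(n)<x-\varepsilon/2$, or $0$ if there is none. Summing the tail bound of Lemma 2 over $m\le d^2$ gives $\mathbb EW_v\le C_1$, where $C_1$ depends only on $\varepsilon$.

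Put $g=\lceil\sqrt b\rceil$. By (2), $v$ has at least $(1-\gamma)d/2$ children of value $+1$, except with probability $e^{-(1-\gamma)^2d/2}$. These are independently $H$-reliable with probability at least $1/2$. Therefore
$$\Pr[v\text{ has fewer than }g\text{ children that are }H\text{-reliable}]\le Ce^{-\kappa b}, \tag{4}$$
with constants depending only on $\gamma$.

Suppose that $v$ has $g$ such children. Let $\eta db<n\le H+1$, and write $n=b^s$. Lemma 1(c), with $t_0=d+1$, gives
$$Q_v(n)\ge x-2\varepsilon+\varepsilon e^{1/2}e^{-s}-\frac{3d}{n}-\sqrt{\frac{s\lambda d}{n}}.$$
By (1), and because $b\ge e^4$,
$$\frac dn\le\frac{\lambda d}{n}\le\frac1K\min\{\eta^{-1},b^{r+1-s}\}\le\frac{e^{4(r+1-s)}}{K\eta}.$$
For $K$ large, the two error terms therefore total at most $(\varepsilon/4)e^{-s}$, uniformly in $s\ge0$. Since $e^{1/2}-1/4>5/4$, we obtain $Q_v(n)\ge f^*(n)$. Together with the definition of $W_v$, this gives
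$$S_v(n)\ge nf^*(n)-W_v\qquad(1\le n\le H+1). \tag{5}$$

*Step 2: Min nodes.* Let $u$ be a Min $+$ node with $d$ children, and put
$$T=\left\lceil\big(4(1+8C_1)e^r/\varepsilon\big)^2\right\rceil.$$
For $K$ large, each of the following events fails with probability at most $1/8$.

- Every child $v$ satisfies (5). This follows from (4) and $d\le b^r$.
- The children satisfy $\sum_vW_v\le8C_1d$. This is Markov's inequality.
- $Q_u(m)\ge x-\varepsilon$ for $\lambda/4\le m\le Td$. This is Lemma 3.

Suppose that all three hold. For $Td<m\le H+1$, summing (5) over the children gives
$$Q_u(m)\ge f^*(m)-(1+8C_1)d/m.$$
Moreover, $m^{1-1/\log b}\ge\sqrt T\,de^{-r}$. So the last term is at most $(\varepsilon/4)m^{-1/\log b}$, and $Q_u(m)\ge f(m)$.

Thus $u$ is $(H+1)$-reliable with probability at least $5/8$. No constant depended on $H$, so the induction is complete.

*Step 3: Conclusions.* Letting $H\to\infty$ shows that the probability bound $1/2$, and hence (4), also holds for $H=\infty$. This proves (i). Step 1 with $H=\infty$, together with Lemma 2, proves (ii).

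For (iii), let $p$ be the supremum of $\Pr[L_v<x-2\varepsilon]$ over Max $+$ nodes. By (ii), $p\le Ce^{-\kappa b}$. By Lemma 1(d), a Min $+$ node fails this bound with probability at most $b^rp$, and a Max $+$ node fails only if all its $+$ children do. By (2), the probability of having only one $+$ child is at most $Ce^{-\kappa b}$. Hence, for $K$ large,
$$p\le Ce^{-\kappa b}b^rp+(b^rp)^2\le p/2,$$
and so $p=0$. ∎

**Proof of Theorem 1.** Apply Proposition 1 and its mirror with $\varepsilon=\Delta/8$. The levels $x_+-2\varepsilon$ and $x_-+2\varepsilon$ differ by at least $\Delta/2$. The losing children of the root are Min $-$ nodes, which are the mirrors of Max $+$ nodes.

(a) This follows from (iii) and its mirror, since all children are visited infinitely often.

(b) On the event in (i), some winning child has index at least $x_+-2\varepsilon$ whenever indices are used. (At counts below $\lambda/4$, its bonus exceeds $1$.) By the mirror of (ii) with $m=b$, every losing child has average at most $x_-+2\varepsilon$ at all counts of at least $b$. The total failure probability is at most $C(b^r+1)e^{-\kappa b}$. The prefactor is absorbed by decreasing $\kappa$ and increasing $K$.

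On these events, a losing child with count $n_j\ge b$ is selected before time $N$ only if $\sqrt{\lambda_N/n_j}\ge\Delta/2$. This gives the bound.

(c) By Lemma 1(e), from time $N$ onward all children have count at least $\lambda_N/8\ge\lambda/4$. Use (i), and apply the mirror of (ii) with $m=\lambda_N/8$ to each losing child. Outside an event of probability $Cd(e^{-\kappa\lambda_N/8}+e^{-\kappa b})$, one winning child has a larger average than every losing child at all these times. Adjusting the constants gives the claim. ∎

**Proof of Theorem 3.** Put $\varepsilon=(1-\gamma)(\mu^+-\mu^-)/8$, so that $x=\mu^-+8\varepsilon$. By Proposition 1(i), outside an event of probability $Ce^{-\kappa b}$, the largest index at the root is always at least $\mu^-+6\varepsilon$.

Let $w$ be a losing child of the root, with $d$ children. Each $-$ child of $w$ is forced, so its first $b$ rewards are independent draws from $P^-$. For $K$ large, with probability at least $1/2$, its average is at most $\mu^-+\varepsilon$ at all counts in $[\lambda,b]$. Outside an event of probability $Ce^{-\kappa b}$, at least $g=\lceil(1-\gamma)d/8\rceil$ children of $w$ have this property.

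Apply the mirror of Lemma 1(c) with a constant curve, at $n=gb\le b^{r+1}$. Here
$$d/n\le\frac{8}{(1-\gamma)b},\qquad \lambda_n\le\frac{(r+1)b}{K}.$$
So $Q_w(n)\le\mu^-+2\varepsilon$ for $K$ large.

The root can select $w$ at count $n$ only at a time $t$ with $\lambda_t\ge16\varepsilon^2n\ge2(1-\gamma)\varepsilon^2b^2$. A union bound over $w$ shows that no losing move has more than $b^{r+1}$ visits up to time $\exp(\kappa b^2/c^2)$, with the required probability. Once $N>b^{2r+1}+1$, the most visited move has more visits than that. ∎

## D On Games Above the Threshold

**Proof of Theorem 2.** Put $k=1-\gamma$ and $B=b^5$. Fix $y\in(k,1/2)$ and put $\delta=y-k$. Evaluations are $1$ at $+$ nodes and $0$ at $-$ nodes. Throughout, $b$ is large in terms of $c$, $k$ and $y$.

*The game.* We use two types of $+$ node.

- An $\mathsf F$ node is a Min node with $b$ children, all of type $\mathsf A$.
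- An $\mathsf A$ node is a Max node with $B$ children. For each $i$, exactly $\lceil ki\rceil$ of the first $i$ children have type $\mathsf F$. Every other child is *dead*: it is the root of a $b$-ary tree consisting of $-$ nodes.

The root has $b$ moves, with exactly $\lceil ki\rceil$ winning moves among the first $i$. Winning moves lead to $\mathsf F$ nodes, and losing moves lead to mirrors of $\mathsf A$ nodes. This is an ordered game of critical rate at most $\gamma$.

During its first $B$ visits, an $\mathsf F$ node evaluates only itself, its children and prefixes of their move lists. Hence
$$km\le S_{\mathsf F}(m)\le km+3b\qquad(m\le B). \tag{6}$$

*The invariant.* Define the *excess* of a node by $E(n)=S(n)-yn$. Set
$$G=3bB+1,\quad D=bG+1,\quad n_*=\lceil(G+2D)/\delta\rceil,\quad M=bn_*+1.$$
Then $D=\Theta(b^7)$ and $M=\Theta(b^8)$. We prove by induction on $n$ that every $\mathsf A$ node satisfies
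$$E_{\mathsf A}(n)\le G,\qquad\text{and}\qquad E_{\mathsf A}(n)\le-2D\ \text{ if }n\ge n_*. \tag{7}$$

Assume (7) for all counts below $n$. An $\mathsf F$ node with count at least $M$ has a child with count at least $n_*$. So for $m\le n$,
$$E_{\mathsf F}(m)\le D,\qquad\text{and}\qquad E_{\mathsf F}(m)\le-D\ \text{ if }m\ge M. \tag{8}$$

Consider an $\mathsf A$ node at time $n$. If no $\mathsf F$ child has count above $B$, then (6) gives $E_{\mathsf A}(n)\le G-\delta n$, and (7) follows. This includes the base case $n=1$.

Otherwise, let $\tau_0$ be the first time at which an $\mathsf F$ child with count $B$ is selected. By (6), its index is at most
$$k+3b/B+\sqrt{\lambda_{\tau_0}/B}\le k+2\sqrt{\lambda_{\tau_0}/B}.$$
At that time, an $\mathsf F$ child with count $n_j$ has index at least $k+\sqrt{\lambda_{\tau_0}/n_j}$. Thus every $\mathsf F$ child has count at least $B/4$ from time $\tau_0$ onward.

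Let $J(t)$ be the second largest index among the $\mathsf F$ children at time $t$. If an $\mathsf F$ child is selected, it has the largest index. The indices of unselected children change only through $\lambda_t$. Consequently,
$$J(t)\le J(s)+2\big(\sqrt{\lambda_t}-\sqrt{\lambda_s}\big)/\sqrt B\qquad(\tau_0\le s\le t). \tag{9}$$

We claim that at time $n$, all $\mathsf F$ children except at most one have excess at most $-\sqrt B/8$.

*Case 1: $\lambda_n\le\delta^2B/16$.* Taking $s=\tau_0$ in (9) gives
$$J(n)\le k+2\sqrt{\lambda_n/B}\le y-\delta/2.$$
All $\mathsf F$ children except at most one therefore have excess at most $-\delta B/8\le-\sqrt B/8$.

*Case 2: $\lambda_n>\delta^2B/16$.* Now $n$ is exponentially large in $B$. Let $\tau<n$ be the last time at which a child with count at least $16M$ is selected. Such a time exists, and $n-\tau\le16MB+1$.

A dead child is revisited only when its count is no larger than that of every $\mathsf F$ child. So no child with count above $B$ is selected up to time $\tau_0$, and $\tau>\tau_0$.

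The child selected at $\tau$ has average at most $y$, either because it is dead or by (8). Hence $J(\tau)\le y+\frac14\sqrt{\lambda_n/M}$. Also,
$$\sqrt{\lambda_n}-\sqrt{\lambda_\tau}\le c^2(n-\tau)/\tau,$$
which is exponentially small in $B$. By (9),
$$J(n)\le y+\tfrac12\sqrt{\lambda_n/M}.$$

Take an $\mathsf F$ child with index at most $J(n)$ and count $n_j$. If $n_j\ge M$, its excess is at most $-D$ by (8). If $n_j<M$, its average is at most $y-\frac12\sqrt{\lambda_n/n_j}$, so its excess is at most $-\frac12\sqrt{n_j}\le-\sqrt B/4$. This proves the claim.

The exceptional child has excess at most $D$, and dead children have nonpositive excess. Since $B^{3/2}=b^{7.5}$,
$$E_{\mathsf A}(n)\le1+D-(kB-1)\sqrt B/8\le-2D.$$
This completes the induction, so (7) and (8) hold at all counts.

*The decision at the root.* By Lemma 1(e), every child of the root has count at least $M$ from time $N_1=\lceil\exp(8M/c^2)\rceil$ onward. Winning moves then have average at most $y$, by (8). Losing moves have average at least $1-y>y$, by the mirror of (7). So the recommended move is losing at every $N\ge N_1$, and $N_1\le\exp(b^9)$.

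The same gap shows that a winning move has at most $N_1+1+\lambda_N/(1-2y)^2$ visits at time $N$. For $N\ge\exp(b^9)$, this is less than $(N-1)/b$. So the most visited move is losing too. ∎

**Shuffled moves.** Now shuffle the move lists in the same game. By Hoeffding's inequality, the following two events hold with probability tending to $1$ as $b\to\infty$.

- Every winning child of the root has $Q(b^2)\le y$. Indeed, apart from $b+1$ evaluations, each of its first $b^2$ rewards equals $1$ with conditional probability at most $k+o(1)$.
- A given losing child has $Q(m)\ge1-y$ for all $\lambda\le m\le B$. Indeed, after its own evaluation, these rewards are sampled without replacement from a list of mean $\gamma-o(1)$.

Up to time $B$, that losing child has index at least $1-y$. A winning child with count $b^2$ has index at most $y+\sqrt{5\lambda}/b<1-y$. Winning moves therefore receive at most $b^3$ of the first $b^5$ iterations. So no bound of the form in Theorem 1(b) holds for all shuffled games when $\gamma>1/2$.

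## E On Games with Small Branching Factors

**Proof of Theorem 4.** Put $\varepsilon=(\mu^+-\mu^-)/5$, and let $\delta>0$ be small in terms of $b$. Choose integers $m_0$, $t_0$ and $n_1$, in that order, as follows.

- Take $m_0$ with $\sum_{m\ge m_0}e^{-2\varepsilon^2m}\le\delta/2$.
- Take $t_0\ge b+1$ with $\lambda_{t_0}\ge m_0$.
- Take $n_1>t_0$ so that, for all $n\ge n_1$,
$$\frac{t_0+b}{n}+\sqrt{\frac{b\lambda_n}{n}}+\frac{bm_0+1}{n}\le\frac{\varepsilon}{50}\,n^{-1/4}. \tag{10}$$

Let $\gamma\le\gamma_0=\delta/(2n_1)$.

Call a $+$ node *sound* if $Q(m)\ge\mu^+-\varepsilon$ for $m_0\le m\le n_1$. Its rewards are independent draws from $P^+$ until a $-$ node is evaluated. That happens within $n_1$ visits with probability at most $\gamma n_1$. So the node is sound with probability at least $1-\delta$.

Put $\psi(m)=(n_1/m)^{1/4}$. Call a Min $+$ node *$(a,H)$-reliable* if
$$Q(m)\ge\mu^+-2\varepsilon+\varepsilon\min\{1,a\psi(m)\}\qquad(m_0\le m\le H).$$

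*One step.* Suppose that a Min $+$ node $u$ and all its children are sound. Suppose also that each child has $g$ children that are $(a,H)$-reliable, where $1/2\le ag^{1/4}\le1$. By Lemma 1(c) and (10), each child $v$ satisfies
$$Q_v(n)\ge\mu^+-2\varepsilon+\varepsilon(ag^{1/4}-0.02)\psi(n)\qquad(n_1<n\le H+1).$$
At a count $m\in(n_1,H+1]$ of $u$, sum over its children. Soundness covers those with counts in $[m_0,n_1]$, and those with smaller counts cost at most $bm_0$ in total. Using (10) again, and the soundness of $u$ for $m\le n_1$, we find that $u$ is $(ag^{1/4}-0.04,H+1)$-reliable.

In particular, $g=2$ turns the parameter $0.5$ into at least $0.54$, and $g=1$ turns $0.54$ into $0.5$.

*Induction.* Suppose that a Min $+$ node fails to be $(0.5,H)$-reliable with probability at most $q=(b+2)\delta$. This is vacuous for $H=0$. The step with $g=2$ shows that it fails to be $(0.54,H)$-reliable with probability at most
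$$q'=(b+1)\delta+2b(q+\gamma).$$
The step with $g=1$ then shows that it fails to be $(0.5,H+1)$-reliable with probability at most
$$(b+1)\delta+b(q'+\gamma)^2.$$
Here we used that two children of a choice node are independent once its designated winning move is fixed. Since $q'+\gamma=O(b^2\delta)$, the last expression is at most $q$ for $\delta$ small. The bound $q$ therefore holds for all $H$.

*Almost sure convergence.* Let $p=\Pr[L_u<\mu^+-2\varepsilon]$ for a Min $+$ node $u$. We have shown that $p\le q$. A choice node has exactly one winning move with probability $\gamma^{b-1}\le\gamma$. So Lemma 1(d) gives
$$p\le b(\gamma p+p^2).$$
For $\delta$ small, $b(\gamma+q)<1$, and hence $p=0$. By Lemma 1(d), the same almost sure bound holds at Max $+$ nodes.

By the mirror argument, every $-$ node almost surely has $\limsup_nQ(n)\le\mu^-+2\varepsilon<\mu^+-2\varepsilon$. All children of the root are visited infinitely often, so the recommendation is eventually always a winning move. ∎
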